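\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\def\no{\nonumber}

\begin{document}
\title{A Short Proof for LQ Optimal Control of a Scalar First-Order Hyperbolic PDE with Final State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Xue, Xu, Zhang and Hu on linear-quadratic (LQ) optimal control of a scalar, constant-coefficient, first-order hyperbolic partial differential equation (PDE) with distributed control and a prescribed final state. As in the original theorem, a Riccati equation and a linear backward equation are assumed to be solvable. Bounded solutions along the characteristics suffice, and the horizon need only be at least one transit time. The main step is a pointwise identity that writes the running cost as a square minus a derivative along the characteristics. One integration then gives optimality, uniqueness and the optimal cost together. Two examples are worked out in closed form.
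\end{abstract}

\begin{IEEEkeywords}
Hyperbolic partial differential equations, linear-quadratic control, final state constraints, completion of squares.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
First-order hyperbolic partial differential equations (PDEs) describe quantities that are carried along by a flow. They serve as control models for road traffic \cite{Karafyllis}, fuel cells \cite{McCain} and chemical reactors \cite{Aksikas09}.

Two lines of research on these systems meet in the present problem. The first is linear-quadratic (LQ) control with a free final state. Feedback laws were obtained from operator Riccati equations in \cite{Aksikas08,Aksikas09}, an explicit solution was given in \cite{Xue24a}, and a finite-horizon Riccati PDE was solved along its characteristics in \cite{Block}. The second is controllability, which asks whether a prescribed final state can be reached. Boundary controls were treated in \cite{LiRao} and internal controls in \cite{Alabau}; see also the survey \cite{HuOlive}.

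Xue, Xu, Zhang and Hu \cite{XXZH} combined the two requirements for a scalar equation with constant coefficients. Assuming that a Riccati equation and a linear backward equation have solutions, they found the optimal feedback, cost and costate. Their proof, the only one we know, passes to an auxiliary problem with a Lagrange multiplier and proves a sufficiency lemma for a system of forward and backward PDEs. It then verifies that system, checks the final state by two changes of unknown, and computes the cost separately with a Lyapunov function. For finite-dimensional systems, the classical route has two stages: completion of squares reduces the problem to one of minimum energy, which is then solved by a Gramian or a Hamiltonian system \cite[Ch.~3]{Brockett}, \cite[Sec.~5]{Gashi}. Another route penalizes the final state and passes to a limit \cite{Sun}.

In this paper, the theorem of \cite{XXZH} is proved without solving any intermediate optimization problem. The contributions are as follows. 1) The auxiliary problem, the sufficiency lemma and the separate cost computation are all replaced by the one-line identity (\ref{key}). Optimality is obtained without the costate, and the only inequality used is that a square is nonnegative. 2) For the same scalar system, the proof needs only bounded solutions of the two auxiliary equations and a horizon of at least one transit time, rather than more than two. It also gives uniqueness among square-integrable controls and the exact excess cost of every competitor.

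The tools are classical. The substitution $v$ and identity (\ref{gxx}) below are the usual completion of squares \cite{Brockett,Gashi}, and adding a term linear in the state is standard in LQ tracking. The integrating factor $e$ comes from \cite{XXZH}, and step (i) of our proof is a shortened form of the final state check there. The simplification lies in the choice of $F$ in (\ref{key}). Its derivative completes the square, and its boundary values supply the formula for the optimal cost.

Section \ref{sec2} formulates the problem and Section \ref{sec3} presents the results. Examples and conclusions follow in Sections \ref{sec4} and \ref{sec5}. The theorem is proved in Appendix A.

\textbf{Notations.} For $l,T,c>0$, let
\begin{align*}
Q=[0,l]\times[0,T],\qquad D=\partial_t-c\,\partial_z .
\end{align*}
The characteristics are the segments of $Q$ on which $z+ct$ is constant, and $D$ is the time derivative along them. A solution of an equation in $D$ is a measurable function that is absolutely continuous on each characteristic and satisfies the equation there. In particular, every $C^1$ solution is a bounded solution. Integrating along the characteristics and applying Fubini's theorem gives
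\begin{align}\label{green}
\iint_Q DF\,dzdt={}&\int_0^l[F(z,T)-F(z,0)]dz\no\\
&-c\int_0^T[F(l,t)-F(0,t)]dt,
\end{align}
whenever $F$ is absolutely continuous on almost every characteristic and the integrands are integrable.

\section{Problem Statement}\label{sec2}
The system under study is
\begin{align}\label{sys}
\left\{\begin{aligned}
&Dx=ax+bu,\\
&x(z,0)=\varphi(z),\quad x(l,t)=\phi(t),
\end{aligned}\right.
\end{align}
on $Q$, where $a$ and $b\neq0$ are real constants, $\varphi\in C^1[0,l]$, $\phi\in C^1[0,T]$ and $\varphi(l)=\phi(0)$. For a control $u\in L^2(Q)$, variation of constants on almost every characteristic gives a unique state $x\in L^2(Q)$. The cost is
\begin{align}\label{cost}
J(u)={}&\frac12\iint_Q(qx^2+ru^2)dzdt\no\\
&+\frac12\int_0^lp(z)x^2(z,T)dz,
\end{align}
where $q\geq0$ and $r>0$ are constants, and $p\in C^1[0,l]$ is nonnegative with $p(0)=0$.

Put $\bar b=-b^2/r$. The associated Riccati equation is
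\begin{align}\label{ric}
\left\{\begin{aligned}
&-Dg=q+2ag+\bar bg^2,\\
&g(z,T)=p(z),\quad g(0,t)=0.
\end{aligned}\right.
\end{align}
Given a bounded solution $g$, let $\bar a=a+\bar bg$ and, for $t\geq(l-z)/c$,
\begin{align}\label{e}
e(z,t)=\exp\Big(-\frac1c\int_z^l\bar a\big(\xi,t-\tfrac{\xi-z}{c}\big)d\xi\Big).
\end{align}
The integral in (\ref{e}) runs along the characteristic through $(z,t)$. Hence
\begin{align}\label{De}
De=-\bar ae,\qquad e(l,t)=1.
\end{align}

\begin{problem}\label{P1}
Let $T\geq l/c$, and let $\eta$ be continuous on $[0,l]$ with
\begin{align}\label{ends}
\eta(l)=\phi(T),\qquad \eta(0)=\frac{\phi(T-l/c)}{e(0,T)}.
\end{align}
Call $u\in L^2(Q)$ admissible if its state satisfies $x(z,T)=\eta(z)$ for almost every $z$. Minimize $J$ over the admissible controls.
\end{problem}

\begin{remark}
This is Problem 1 of \cite{XXZH}, where $T>2l/c$ is required. The condition $b\neq0$ is implicit there, since (\ref{gamma}) below divides by $\bar b$.
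\end{remark}

\begin{remark}
We work along the characteristics because $\varphi(l)=\phi(0)$ alone does not make the state $C^1$. If $g$ and the functions $\psi$, $x^*$ below are $C^1$, as the calculations in \cite{XXZH} presuppose, then so is $u^*$. It is then optimal among $C^1$ controls as well.
\end{remark}

\section{Main Results}\label{sec3}
We first record three applications of the product rule.

\begin{lemma}\label{lem}
Let $g$ be a bounded solution of (\ref{ric}), let $x$ be the state of a control $u$, and put $v=u+\frac brgx$. Then
\begin{align}
D(fx)&=bfv\quad\text{whenever }Df=-\bar af,\label{fx}\\
D(gx)&=-qx-agx+bgv,\label{gx}\\
D(gx^2)&=rv^2-qx^2-ru^2.\label{gxx}
\end{align}
\end{lemma}
\textbf{Proof.}
Equations (\ref{sys}) and (\ref{ric}) read $Dx=\bar ax+bv$ and $Dg=-q-(a+\bar a)g$, which give (\ref{fx}) and (\ref{gx}). Next,
\begin{align*}
D(gx^2)=xD(gx)+gx(ax+bu)=-qx^2+bgx(v+u),
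\end{align*}
and $bgx=r(v-u)$. This is (\ref{gxx}).
\hfill$\Box$

The characteristic that ends at $(z,T)$ starts from the boundary at time $t_z=T-(l-z)/c\geq0$. Following \cite{XXZH}, define for $0\leq z<l$
\begin{align}\label{gamma}
\gamma(z)=\frac{e(z,T)\,[e(z,T)\eta(z)-\phi(t_z)]}{\frac1c\int_z^l\bar b\,e^2\big(\xi,T-\frac{\xi-z}{c}\big)d\xi},
\end{align}
and consider the backward equation
\begin{align}\label{psi}
\left\{\begin{aligned}
&D\psi=-\bar a\psi,\\
&\psi(z,T)=\gamma(z)\ \ (z<l),\quad\psi(0,t)=0.
\end{aligned}\right.
\end{align}
The next result contains Theorem 1 of \cite{XXZH}.

\begin{theorem}\label{thm}
In the setting of Section \ref{sec2}, with $b\neq0$ and $T\geq l/c$, suppose that (\ref{ric}) and (\ref{psi}) have bounded solutions $g$ and $\psi$. Then Problem \ref{P1} has a unique optimal control, up to null sets, namely
\begin{align}\label{ustar}
u^*=-\frac br(gx^*+\psi),
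\end{align}
where $x^*$ solves
\begin{align}\label{xstar}
\left\{\begin{aligned}
&Dx^*=\bar ax^*+\bar b\psi,\\
&x^*(z,0)=\varphi(z),\quad x^*(l,t)=\phi(t).
\end{aligned}\right.
\end{align}
This state satisfies $x^*(z,T)=\eta(z)$ for every $z\in[0,l]$. The optimal cost is
\begin{align}\label{Jstar}
J^*=\frac12\bigg\{&c\int_0^T\phi(t)[g(l,t)\phi(t)+\psi(l,t)]dt\no\\
&+\int_0^l\varphi(z)[g(z,0)\varphi(z)+\psi(z,0)]dz\no\\
&-\int_0^l\eta(z)\gamma(z)dz\bigg\},
\end{align}
and every admissible $u$, with state $x$, satisfies
\begin{align}\label{gap}
J(u)=J^*+\frac r2\iint_Q\Big[u+\frac br(gx+\psi)\Big]^2dzdt.
\end{align}
Finally, the optimal costate, that is, the solution of
\begin{align}\label{adj}
\left\{\begin{aligned}
&-D\lambda^*=a\lambda^*+qx^*,\quad\lambda^*(0,t)=0,\\
&\lambda^*(z,T)=p(z)x^*(z,T)+\gamma(z)\ \ (z<l),
\end{aligned}\right.
\end{align}
is $\lambda^*=gx^*+\psi$, so that $ru^*+b\lambda^*=0$.
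\end{theorem}
\textbf{Proof.} The proof is given in Appendix A.
\hfill$\Box$

\begin{remark}\label{rem:hyp}
The hypotheses are easy to check, although the proof does not need this. Along a characteristic traversed backward, (\ref{ric}) is the ordinary differential equation $g'=q+2ag+\bar bg^2$ with nonnegative data. Since $q\geq0$, its solution stays nonnegative, and then $g'\leq q+2|a|g$ excludes blow-up. So $g$ always exists, and it is continuous by continuous dependence and $p(0)=0$.

Equation (\ref{psi}) is linear, and (\ref{ends}) gives $\gamma(0)=0$. It therefore has a bounded solution exactly when $\gamma$, which is continuous on $[0,l)$, is bounded. As $z\to l$, the bracket in (\ref{gamma}) equals $\eta(z)-\eta(l)+O(l-z)$, and the denominator has exact order $l-z$. Thus the hypotheses of Theorem \ref{thm} hold if and only if $\eta(z)-\eta(l)=O(l-z)$.
\end{remark}

The case of a zero final state, also treated in \cite{XXZH}, follows at once.

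\begin{corollary}
In the setting of Section \ref{sec2}, let $\phi=0$ and $\eta=0$. Then the optimal control of Problem \ref{P1} is $u^*=-\frac brgx^*$, and
\begin{align*}
J^*=\frac12\int_0^lg(z,0)\varphi^2(z)dz.
\end{align*}
\end{corollary}
\textbf{Proof.}
The function $g$ exists by Remark \ref{rem:hyp}. Since $\gamma=0$, Theorem \ref{thm} applies with $\psi=0$.
\hfill$\Box$

\section{Examples}\label{sec4}
Both examples have $a=0$, $b=c=l=r=1$, $T=3$ and $\varphi=\phi=0$.

First, take $q=1$, $p(z)=\tanh z$ and $\eta(z)=z\sinh(1-z)/\cosh1$. Then
\begin{align*}
g=\tanh z,\quad e=\frac{\cosh1}{\cosh z},\quad\gamma=-\frac{z}{\cosh z}.
\end{align*}
With $s=\max\{z+t-3,0\}$, we find $\psi=-s/\cosh z$ and
\begin{align*}
x^*=\frac{s\sinh(1-z)}{\cosh1},\qquad u^*=\frac{s\cosh(1-z)}{\cosh1}.
\end{align*}
At $t=3$ we have $s=z$, so $x^*=\eta$. Both (\ref{Jstar}) and direct substitution in (\ref{cost}) give
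\begin{align*}
J^*=\frac12\int_0^1z^2(\tanh1-\tanh z)dz.
\end{align*}

The second example shows that the hypothesis on $\psi$ cannot simply be deleted. Take $q=0$, $p=0$ and $\eta(z)=z[1-\ln(1-z)]^{-1/2}$, with $\eta(1)=0$. This target is continuous and satisfies (\ref{ends}). For an admissible $u$, the value $\eta(z)$ is the integral of $u$ along a characteristic of duration $1-z$. The Cauchy--Schwarz inequality would then give
\begin{align*}
\iint_Qu^2dzdt\geq\int_0^1\frac{\eta^2(z)}{1-z}dz=\infty .
\end{align*}
Hence no admissible control exists.

\section{Conclusion}\label{sec5}
The theorem of \cite{XXZH} for the scalar system (\ref{sys}) has been proved from the product rule and integration along the characteristics. Under the hypotheses of Theorem \ref{thm}, a single identity yields the optimality of the feedback, its uniqueness and its cost.

\appendices
\section{Proof of Theorem \ref{thm}}
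The linear equation (\ref{xstar}) has a unique solution $x^*$, which is bounded, by variation of constants on each characteristic. It is the state of the control (\ref{ustar}), and for this pair the function $v$ of Lemma \ref{lem} is
\begin{align*}
v^*=-\frac br\psi .
\end{align*}
We treat in turn (i) the final state, (ii) optimality and the cost, and (iii) the costate.

(i) Fix $z<l$ and consider the characteristic from $(l,t_z)$ to $(z,T)$. By (\ref{De}) and (\ref{psi}), $e$ and $\psi$ solve the same linear equation on it, so $\psi=\kappa e$ there, with $\kappa=\gamma(z)/e(z,T)$. Identity (\ref{fx}) gives $D(ex^*)=bev^*=\kappa\bar be^2$. Integrating along the characteristic and using (\ref{gamma}), we get
\begin{align*}
e(z,T)x^*(z,T)-\phi(t_z)&=\frac\kappa c\int_z^l\bar b\,e^2\big(\xi,T-\tfrac{\xi-z}{c}\big)d\xi\\
&=e(z,T)\eta(z)-\phi(t_z).
\end{align*}
Hence $x^*(z,T)=\eta(z)$. At $z=l$ this holds by (\ref{ends}). Thus $u^*$ is admissible.

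(ii) Let $u$ be admissible, with state $x$, and put
\begin{align*}
F=gx^2+\psi\,(2x-x^*).
\end{align*}
By (\ref{fx}), $D(\psi x)=-rv^*v$ and $D(\psi x^*)=-r(v^*)^2$. Together with (\ref{gxx}), this gives
\begin{align}\label{key}
qx^2+ru^2+DF=r(v-v^*)^2 .
\end{align}
In particular, $DF$ is integrable. On the side $z=0$ we have $F=0$. On the other three sides $x=x^*$, by (\ref{sys}) and step (i), so
\begin{align*}
F(z,T)&=p(z)\eta^2(z)+\eta(z)\gamma(z),\\
F(z,0)&=\varphi(z)[g(z,0)\varphi(z)+\psi(z,0)],\\
F(l,t)&=\phi(t)[g(l,t)\phi(t)+\psi(l,t)].
\end{align*}
By (\ref{green}), $\iint_QDF\,dzdt=\int_0^lp\eta^2dz-2J^*$, where $J^*$ denotes the number in (\ref{Jstar}). The integral of (\ref{key}) over $Q$ is therefore
\begin{align*}
2J(u)-2J^*=r\iint_Q(v-v^*)^2dzdt,
\end{align*}
which is (\ref{gap}). It follows that $J(u)\geq J^*=J(u^*)$. Equality forces $v=v^*$ almost everywhere. Then $x$ solves (\ref{xstar}) on almost every characteristic, so $x=x^*$ and $u=u^*$ almost everywhere.

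(iii) Put $\lambda^*=gx^*+\psi$. By (\ref{gx}) and (\ref{psi}),
\begin{align*}
D\lambda^*=-qx^*-agx^*+\bar bg\psi-\bar a\psi=-qx^*-a\lambda^* .
\end{align*}
The final and boundary conditions in (\ref{adj}) follow from those in (\ref{ric}) and (\ref{psi}). Since (\ref{adj}) is a linear ordinary differential equation on each characteristic, $\lambda^*$ is its only solution.
\hfill$\Box$

\end{document}
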